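# Diffusion Filters with Subquadratic Convex Energies Are Minimax up to a Logarithm at Given Mean Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare nonlinear diffusion filtering with the best possible method for removing white Gaussian noise of known variance $\sigma^2$ from $n$ samples. The filter may be the gradient flow of any even convex energy that obeys a one-sided parallelogram law with constant $\kappa$. All seminorms and all convex diffusion energies with nonincreasing diffusivity qualify with $\kappa=1$, in every dimension and for derivatives of every order. We prove that over signal ensembles of given mean energy, the worst expected squared error of the filter is at most $C\kappa\ln n$ times that of any denoiser, plus $C\sigma^2$. One data-driven stopping time achieves this at all energy levels. The logarithm is necessary in general, whereas regularization with the same energy can lose a factor $n^{1/3}$. For total variation (TV) diffusion of any order on a uniform one-dimensional grid, the same stopping time gives the minimax rate without a logarithm. It also gives a nearly parametric rate for discrete splines with well separated knots.

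## 1 Introduction

Let $f=g+\sigma Z\in\mathbb R^n$ be a noisy signal, where $Z$ is a standard Gaussian vector, $\sigma>0$ is known and $n\ge2$. A convex energy $\Psi$ provides two classical estimates of $g$. *Regularization* returns the minimizer $P_\lambda f$ of

$$\|u-f\|^2+2\lambda\Psi(u), \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. *Diffusion filtering* returns $S_tf:=u(t)$, where

$$u'(t)\in-\partial\Psi(u(t)),\qquad u(0)=f. \tag{2}$$

For the first order TV in one dimension, the two estimates agree when $t=\lambda$ [21,24]. Such an identity is exceptional [7,12]. Steidl, Didas and Neumann [23] studied TV with derivatives of order $m$. They pointed out that diffusion then only approximates regularization, and yet the two methods gave similar results in their denoising experiments.

The error of TV regularization is by now well understood. Minimax rates were obtained in [16,25] in one dimension and, up to logarithms, in [10] for images. Faster rates for splines can be found in [9,20]. These proofs use that the estimate minimizes a functional, so they do not apply to (2). Results on early stopping such as [1] concern a different flow, which descends the data term. An assessment of nonlinear filters by minimax theory was undertaken in [2] for median filters, and the choice of the diffusion time was studied in [17]. We are not aware of a published minimax result for nonlinear diffusion outside the cases where it coincides with a variational or shrinkage method.

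Here we compare diffusion with *all* denoisers. We assume that $\Psi$ is even, vanishes at zero and satisfies

$$\Psi(u+v)+\Psi(u-v)\le2\Psi(u)+2\kappa\Psi(v),\qquad u,v\in\mathbb R^n, \tag{3}$$

for some $\kappa\ge1$. Suppose that some method $T$, however complicated, fulfills

$$\mathbb E\|T(f)-g\|^2\le A+\lambda\Psi(g)\qquad\text{for all }g.$$

We will show that diffusion up to time $t=8\lambda\ln n$ then fulfills

$$\mathbb E\|S_tf-g\|^2\le16A+8\sigma^2+64\kappa\lambda(\ln n)\Psi(g)\qquad\text{for all }g.$$

Up to an absolute constant, a single stopping rule attains the best of all these bounds without knowing $A$, $\lambda$ or $\Psi(g)$. The corresponding statement for (1) is false by a power of $n$. It becomes true if the regularization is repeated $\lceil\log_2n\rceil$ times.

The proof has two parts. By (3), the flow nearly commutes with adding a signal of small energy, so only pure noise has to be studied. We then use the diffused noise itself as a prior distribution of signals. No method can recover such a signal well. Hence, if a good denoiser exists, the diffused noise must have large energy as long as it has large norm, and large energy forces the norm to decay.

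That a Lipschitz image of Gaussian noise is hard to estimate is known. Kur, Putterman and Rakhlin [14] used this to bound the variance of least squares estimators by the minimax risk, and the inequality that we need is due to Klartag and Ordentlich [13]. Our stopping rule is an instance of Lepskii's method [15].

Sections 2 and 3 supply the two parts of the proof, and Section 4 combines them. Section 5 treats time discretizations and derives nearly minimax estimators for balls of 2-uniformly smooth norms. In Section 6 we obtain sharper results for the higher order TV diffusion of [23]. Section 7 shows by explicit examples what cannot be improved, and Section 8 contains conclusions.

## 2 Diffusion filters with subquadratic energies

We call $\Psi:\mathbb R^n\to[0,\infty)$ a *subquadratic energy* if it is convex and even, $\Psi(0)=0$, and (3) holds. This is assumed throughout. The main examples are the following.

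(E1) Every seminorm, with $\kappa=1$. This includes TV of any order on any grid or graph.

(E2) Every function $\sum_i\varphi_i(\|L_iu\|^2)$, with $\kappa=1$. Here the $L_i$ are matrices, $\varphi_i$ is concave and nondecreasing, $\varphi_i(0)=0$, and $s\mapsto\varphi_i(s^2)$ is convex. Indeed, concavity gives
$$\varphi(\|a+b\|^2)+\varphi(\|a-b\|^2)\le2\varphi(\|a\|^2+\|b\|^2)\le2\varphi(\|a\|^2)+2\varphi(\|b\|^2).$$
These are the convex energies with nonincreasing diffusivity $\varphi_i'$. Examples are the Huber energy, the $\varepsilon$-regularized TV and the $p$-Laplace energies with $1\le p\le2$.

(E3) The square of a norm with 2-uniform smoothness constant $\sqrt\kappa$, since (3) is the definition of this constant. For the $\ell_p$ and Schatten norms with $2\le p<\infty$ one can take $\kappa=p-1$, see [3].

Sums and infimal convolutions preserve (3).

We use the following facts from [6, Chapter III]. Problem (2) has a unique Lipschitz solution. The map $S_t$ is nonexpansive, i.e., 1-Lipschitz, and by uniqueness it is odd. The right derivative $u'(t)$ exists everywhere, its norm is nonincreasing, and $\frac{d}{dt}\Psi(u)=-\|u'\|^2$ almost everywhere.

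The amount of noise that survives until time $t$ is measured by

$$R(t):=\mathbb E\|S_t(\sigma Z)\|^2,\qquad R(0)=n\sigma^2.$$

For $q\in\partial\Psi(v)$ we have $\langle q,v\rangle\ge\Psi(v)$. By (2) and Tonelli's theorem, $R$ is therefore absolutely continuous, and

$$-R'(t)\ge2\,\mathbb E\Psi(S_t(\sigma Z))\quad\text{for almost all }t. \tag{4}$$

**Proposition 1 (Separation of Signal and Noise)**
*For all $g,y\in\mathbb R^n$ and $t\ge0$,*
$$\|S_t(g+y)-S_ty-g\|^2\le4\kappa t\,\Psi(g).$$

*Proof.* Let $p\in\partial\Psi(u)$ and $q\in\partial\Psi(v)$. Three subgradient inequalities and (3) give

$$\begin{aligned}-\langle p-q,u-v-g\rangle&=\langle p,v-u\rangle+\langle p,g\rangle+\langle q,u-g-v\rangle\\&\le[\Psi(v)-\Psi(u)]+[\Psi(u+g)-\Psi(u)]+[\Psi(u-g)-\Psi(v)]\\&\le2\kappa\Psi(g).\end{aligned} \tag{5}$$

For $u=S_t(g+y)$, $v=S_ty$, $p=-u'$ and $q=-v'$, the left-hand side is the time derivative of $\frac12\|u-v-g\|^2$. This quantity vanishes at $t=0$. $\square$

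In particular,

$$\mathbb E\|S_tf-g\|^2\le2R(t)+8\kappa t\,\Psi(g). \tag{6}$$

## 3 Minimax denoising and nonexpansive images of noise

A *denoiser* is a Borel map $T:\mathbb R^n\to\mathbb R^n$, and its *risk* at $g$ is $r(T,g):=\mathbb E\|T(g+\sigma Z)-g\|^2$. The minimax risk on the set $K_V:=\{g:\Psi(g)\le V\}$ is

$$M(V):=\inf_T\ \sup_{g\in K_V}r(T,g).$$

The function $M$ is nondecreasing and bounded by $n\sigma^2$. Its concave envelope is

$$\widehat M(V):=\inf\{A+\lambda V:\ A\ge0,\ \lambda>0,\ M(W)\le A+\lambda W\text{ for all }W\ge0\}.$$

As in the minimax Bayes approach of [8], we also consider ensembles of signals, i.e., probability measures $\pi$ on $\mathbb R^n$. The worst risk of $T$ at mean energy $V$ is

$$\mathcal B(T,V):=\sup\Big\{\int r(T,g)\,d\pi(g):\ \int\Psi\,d\pi\le V\Big\}.$$

Mixing ensembles shows that $\mathcal B(T,\cdot)$ is concave. It is also nondecreasing and at least $M$. If it is finite at $V>0$, it has a supporting line there. Consequently,

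$$\widehat M(V)\le\mathcal B(T,V)\qquad\text{for every }T\text{ and }V>0. \tag{7}$$

For a random vector, $\operatorname{Var}$ denotes the sum of the variances of its components. We need two standard facts on Gaussian vectors [5]. The Poincaré inequality says that $\operatorname{Var}\phi(\sigma Z)\le\sigma^2\,\mathbb E\|\nabla\phi(\sigma Z)\|^2$ for locally Lipschitz $\phi:\mathbb R^n\to\mathbb R$. The concentration inequality says that a 1-Lipschitz function of $\sigma Z$ exceeds its mean by more than $s$ with probability at most $e^{-s^2/(2\sigma^2)}$.

**Proposition 2 (Filtered Noise as a Prior)**
*Let $F:\mathbb R^n\to\mathbb R^n$ be odd and nonexpansive, and let $X:=F(\sigma Z)$. Then*
$$\mathbb E\|X\|^2\le8M\big(2\,\mathbb E\Psi(X)\big)+3\sigma^2.$$

*Proof.* First we show that

$$\mathbb E\|X\|^2\le2M(V)\qquad\text{if }F\text{ takes its values in }K_V. \tag{8}$$

This follows from [13, Corollary 1.3], but a direct argument is short. Let $T$ have risk at most $\bar r<\infty$ on $K_V$, and set $b(x):=\mathbb E\,T(x+\sigma Z)$. Since $T(\sigma Z)$ is square integrable, $b$ is smooth on $\mathbb R^n$, and $\sigma\nabla b_i(x)=\mathbb E[Z\,T_i(x+\sigma Z)]$. Bessel's inequality gives $\sigma^2\|\nabla b_i(x)\|^2\le\operatorname{Var}T_i(x+\sigma Z)$. Hence

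$$\bar r\ge\|b(x)-x\|^2+\sigma^2\sum_i\|\nabla b_i(x)\|^2,\qquad x\in K_V.$$

We insert $x=X$, take expectations, and apply the Poincaré inequality to each $b_i\circ F$. This yields

$$\bar r\ge\operatorname{Var}(X-b(X))+\operatorname{Var}b(X)\ge\tfrac12\operatorname{Var}X.$$

As $F$ is odd, $\mathbb EX=0$, and (8) follows.

For general $F$, put $V:=2\,\mathbb E\Psi(X)$. This number is finite because (3) gives $\Psi(2u)\le(2+2\kappa)\Psi(u)$, so that $\Psi$ has polynomial growth. By Markov's inequality, the event $E:=\{X\in K_V\}$ has probability $p\ge\frac12$. The metric projection onto $K_V$ is odd and nonexpansive. Applying (8) to its composition with $F$, we get $\mathbb E[\|X\|^21_E]\le2M(V)$. Since $\operatorname{Var}\|X\|\le\sigma^2$, the Cauchy–Schwarz inequality gives

$$p\,\mathbb E\|X\|=\mathbb E[\|X\|1_E]-\operatorname{Cov}(\|X\|,1_E)\le\sqrt{2pM(V)}+\sigma\sqrt{p(1-p)}.$$

Thus $\mathbb E\|X\|\le2\sqrt{M(V)}+\sigma$. The assertion follows from $\mathbb E\|X\|^2\le(\mathbb E\|X\|)^2+\sigma^2$. $\square$

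## 4 Near optimality of diffusion filtering

Proposition 2 with $F=S_t$ and inequality (4) together give

$$R(t)\le8M\big(-R'(t)\big)+3\sigma^2\quad\text{for almost all }t. \tag{9}$$

In this way, every upper bound on the minimax risk becomes a lower bound on the speed at which diffusion removes noise.

**Theorem 1 (Transfer of Risk Bounds to Diffusion)**
*Let $\Psi$ be a subquadratic energy, and let $A\ge0$ and $\lambda,B>0$.*

(i) *If $M(W)\le A+\lambda W$ for all $W\ge0$, then at $t=8\lambda\ln n$ we have $R(t)\le8A+4\sigma^2$ and*
$$r(S_t,g)\le16A+8\sigma^2+64\kappa\lambda(\ln n)\Psi(g)\qquad\text{for all }g.$$

(ii) *If $M(W)\le A+BW^\alpha$ for all $W\ge0$, where $0<\alpha<1$, then*
$$R(t)\le8A+3\sigma^2+(8B)^{\frac1{1-\alpha}}\Big(\frac{\alpha}{(1-\alpha)t}\Big)^{\frac\alpha{1-\alpha}},\qquad t>0. \tag{10}$$
*For $V>0$ and $t=8\alpha BV^{\alpha-1}/(1-\alpha)$, it follows that*
$$\sup_{g\in K_V}r(S_t,g)\le16A+6\sigma^2+\frac{64\kappa}{1-\alpha}BV^\alpha.$$

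*Proof.* Put $Y:=R-8A-3\sigma^2$. In case (i), inequality (9) implies $Y\le-8\lambda Y'$. Hence $Y(t)\le n\sigma^2e^{-t/(8\lambda)}$, which equals $\sigma^2$ at the stated time. Now use (6).

In case (ii), we may assume $Y(t)>0$, so that $Y>0$ on $[0,t]$. There (9) gives $-Y'\ge(Y/(8B))^{1/\alpha}$, i.e.,
$$\big(Y^{1-1/\alpha}\big)'\ge\frac{1-\alpha}{\alpha}(8B)^{-1/\alpha}.$$
Integration yields (10). At the stated time, the last term in (10) equals $8BV^\alpha$, and (6) finishes the proof. $\square$

By (6) and part (i),

$$\tfrac18\widehat M(V)\le\inf_{t>0}\big(R(t)+\kappa tV\big)\le12\kappa(\ln n)\widehat M(V)+4\sigma^2. \tag{11}$$

Thus the behavior of the filter on pure noise determines $\widehat M+\sigma^2$ up to a factor of order $\kappa\ln n$.

Next we choose the time from the data. Let $\rho:=\sqrt R$ and $\rho(\infty):=\lim_{t\to\infty}\rho(t)$. For $k=0,1,\dots$ define

$$s_k:=2^k(\rho(\infty)+\sigma),\qquad t_k:=\min\{t\ge0:\rho(t)\le s_k\}.$$

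These numbers depend only on $\Psi$ and $\sigma$. The times $t_k$ are nonincreasing and vanish once $2^k\ge\sqrt n$. Let $\hat k$ be the smallest $k$ with

$$\|S_{t_k}f-S_{t_j}f\|\le6s_j\qquad\text{for all }j>k. \tag{12}$$

The *stopped filter* is $S_*f:=S_{t_{\hat k}}f$.

**Proposition 3 (Choice of the Stopping Time)**
*Fix $g$, and let $\beta:[0,\infty)\to[0,\infty)$ be nondecreasing with $\mathbb E\|S_tf-g\|\le\rho(t)+\beta(t)$ for all $t$. Then, with an absolute constant $C$,*
$$r(S_*,g)\le C\inf_{t\ge0}\big(R(t)+\beta(t)^2+\sigma^2\big).$$

*Proof.* Let $k_0$ be the smallest $k$ with $\beta(t_k)\le s_k$, and put $N_j:=\|S_{t_j}f-g\|$. For $j\ge k_0$ we have $\mathbb EN_j\le2s_j$. By concentration, $\mathbb P(N_j>3s_j)\le e^{-s_j^2/(2\sigma^2)}$.

Let $l$ be the smallest index $l\ge k_0$ such that $N_j\le3s_j$ for all $j\ge l$. It exists because $N_j$ is eventually constant. The index $l$ satisfies (12), so $\hat k\le l$ and
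$$\|S_*f-g\|\le6s_l+N_l\le9s_l.$$
If $l>k_0$, then $N_{l-1}>3s_{l-1}$. Using $x^2e^{-x^2/2}\le8x^{-2}$ and $s_j\ge2^j\sigma$, we obtain
$$\mathbb Es_l^2\le s_{k_0}^2+\sum_{j\ge k_0}4s_j^2e^{-s_j^2/(2\sigma^2)}\le s_{k_0}^2+43\sigma^2.$$

It remains to bound $s_{k_0}$ in terms of an arbitrary $t$. If $k_0=0$, then $s_{k_0}\le\rho(t)+\sigma$. Let $k_0\ge1$. If $t<t_{k_0-1}$, then $\rho(t)>s_{k_0-1}$. Otherwise $\beta(t)\ge\beta(t_{k_0-1})>s_{k_0-1}$. In both cases $s_{k_0}\le2\max\{\rho(t),\beta(t)\}$. $\square$

We arrive at our main result.

**Theorem 2 (Near Optimality of the Stopped Filter)**
*There is an absolute constant $C$ such that, for every subquadratic energy and every $g\in\mathbb R^n$,*
$$r(S_*,g)\le C\inf_{\bar g\in\mathbb R^n}\Big(\|g-\bar g\|^2+\kappa(\ln n)\,\widehat M(\Psi(\bar g))\Big)+C\sigma^2.$$
*In particular, for every denoiser $T$ and every $V>0$,*
$$\mathcal B(S_*,V)\le C\kappa(\ln n)\,\mathcal B(T,V)+C\sigma^2.$$

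*Proof.* Since $S_t$ is nonexpansive,

$$\|S_t(g+\sigma Z)-g\|\le2\|g-\bar g\|+\|S_t(\bar g+\sigma Z)-\bar g\|. \tag{13}$$

By Proposition 1, we can therefore apply Proposition 3 with $\beta(t)=2\|g-\bar g\|+2\sqrt{\kappa t\Psi(\bar g)}$. The first assertion follows from (11). For the second one, take $\bar g=g$ and integrate over the ensemble. Then use Jensen's inequality for the concave nondecreasing function $\widehat M$, followed by (7). $\square$

## 5 Iterated regularization and explicit schemes

In computations, (2) is replaced by one of the following iterations with step size $\tau>0$ and $u^0:=f$.

(S1) The implicit scheme $u^{k+1}:=P_\tau u^k$. This is the iterated regularization studied in [22].

(S2) The explicit scheme $u^{k+1}:=u^k-\tau\nabla\Psi(u^k)$. Here we assume that $\nabla\Psi$ is $L$-Lipschitz and $\tau\le1/L$.

The scheme of [23, Section 5] is (S2) for the $\varepsilon$-regularized TV of order $m$, with $L=4^m/\varepsilon$. Our bound on $\tau$ is half the stability bound given there.

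**Proposition 4 (Near Optimality of the Discrete Schemes)**
*Let $A\ge0$, $\lambda>0$ and $M(W)\le A+\lambda W$ for all $W\ge0$. Let $\tau\le8\lambda$ and $k=\lceil(8\lambda/\tau)\log_2n\rceil$. Then both schemes satisfy*
$$\mathbb E\|u^k-g\|^2\le16A+8\sigma^2+64\kappa\lambda\log_2(2n)\,\Psi(g)\qquad\text{for all }g.$$

*Proof.* Let $v^i$ be the iterates started at $\sigma Z$, and put $e^i:=u^i-v^i-g$. We claim that

$$\|e^{i+1}\|^2\le\|e^i\|^2+4\kappa\tau\Psi(g),\qquad\|v^{i+1}\|^2\le\|v^i\|^2-2\tau\Psi(v^{i+1}). \tag{14}$$

For (S1), we have $e^i=e^{i+1}+\tau(p-q)$ and $v^i=v^{i+1}+\tau q$ with $p\in\partial\Psi(u^{i+1})$ and $q\in\partial\Psi(v^{i+1})$. We expand the squares and use (5) and $\langle q,v^{i+1}\rangle\ge\Psi(v^{i+1})$.

For (S2), we use the stronger gradient inequality [18, Theorem 2.1.5]
$$\langle\nabla\Psi(x),y-x\rangle\le\Psi(y)-\Psi(x)-\tfrac1{2L}\|\nabla\Psi(x)-\nabla\Psi(y)\|^2.$$
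With $p=\nabla\Psi(u^i)$ and $q=\nabla\Psi(v^i)$, it improves (5) by $\|p-q\|^2/(2L)$. This absorbs the term $\tau^2\|p-q\|^2$ in $\|e^i-\tau(p-q)\|^2$. With $x=v^i$ and $y=0$, it gives $\|v^{i+1}\|^2\le\|v^i\|^2-2\tau\Psi(v^i)$ in the same way. Since a step of size $\tau\le1/L$ does not increase $\Psi$, (14) follows.

The steps of both schemes are odd and nonexpansive. For $Y_i:=\mathbb E\|v^i\|^2-8A-3\sigma^2$, Proposition 2 and (14) therefore yield $Y_{i+1}\le(8\lambda/\tau)(Y_i-Y_{i+1})$. As $1+x\ge2^x$ on $[0,1]$,
$$Y_k\le n\sigma^2\Big(1+\frac\tau{8\lambda}\Big)^{-k}\le\sigma^2.$$
Finally, $\|e^k\|^2\le4\kappa k\tau\Psi(g)$ and $k\tau\le8\lambda\log_2(2n)$. $\square$

For the energies (E3), the concave envelope is not needed.

**Corollary 1 (Balls of Smooth Norms)**
*Let $\Psi$ be the square of a norm and satisfy (3). Then $\widehat M(V)\le2M(V)$ for $V>0$, and hence*
$$\sup_{g\in K_V}r(S_*,g)\le C\kappa(\ln n)M(V)+C\sigma^2.$$
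*Moreover, $\lceil\log_2n\rceil$ steps of* (S1) *with $\tau=8M(1)$ have risk at most $72\kappa\log_2(2n)M(1)+8\sigma^2$ on the unit ball.*

*Proof.* For $a\ge1$, the number $M(a^2V)$ is $a^2$ times the minimax risk on $K_V$ at noise level $\sigma/a$. The latter risk is at most $M(V)$, since one can add independent noise and average the estimate over it. Thus $M(W)\le M(V)(1+W/V)$ for all $W$. Apply Theorem 2 and Proposition 4. $\square$

Efficient nearly minimax estimators were constructed in [11] for ellitopes, and in [19] for bodies of type 2 on which quadratic forms can be approximately maximized. Corollary 1 assumes 2-uniform smoothness, which is stronger than type 2. In return it needs no such maximization, and each step is a strongly convex minimization involving only the given norm.

## 6 TV diffusion with higher order derivatives

Let $n>m\ge1$ and

$$Du(j):=\sum_{i=0}^m(-1)^{m-i}\binom mi u(j+i),\quad j=1,\dots,n-m,\qquad\Psi(u):=\|Du\|_1.$$

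Then (1) is the discrete functional of [23], and (2) is the corresponding diffusion equation without $\varepsilon$-regularization. In this section, $C$ denotes constants that depend only on $m$.

We also need the periodic operator $\tilde D$, given by the same formula for $j=1,\dots,n$ with indices modulo $n$. We call its last $m$ rows the *boundary rows*. Let $v(t)$ be the flow of $\tilde\Psi:=\|\tilde D\cdot\|_1$ started at $\sigma Z$, and let $\tilde R(t):=\mathbb E\|v(t)\|^2$. The smoothing length of both flows on pure noise is described by

$$h(t):=(t/\sigma)^{2/(2m-1)}.$$

**Proposition 5 (Decay of the Noise)**
*For $t>0$, both $R(t)$ and $\tilde R(t)$ are at most $C\sigma^2(1+n/h(t))$.*

*Proof.* We need the known minimax rate in a form that is uniform in $V$, namely

$$M(V)\le C\sigma^2+C\sigma^{\frac{4m}{2m+1}}\big(n^{m-1/2}V\big)^{\frac2{2m+1}}. \tag{15}$$

We recall the argument. Consider the functions on $[0,1]$ whose $(m-1)$-th derivative has variation at most one. Modulo polynomials of degree less than $m$, they have $\delta$-entropy at most $C\delta^{-1/m}$ in $L_2$, see [4,16].

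Let $B_m$ be the cardinal B-spline of order $m$ with support $[0,m]$. We map $u$ to the function $\sum_ju(j)B_m(\cdot-j)$ on $[m,n+1]$. By local linear independence of the B-splines, its $L_2$ norm is equivalent to $\|u\|$, with constants depending only on $m$. Its $(m-1)$-th derivative has variation $\Psi(u)$. After rescaling, we see that $K_V\cap(\ker D)^\perp$ has a $\delta$-net $\mathcal N$ with $\ln|\mathcal N|\le C(n^{m-1/2}V/\delta)^{1/m}$.

Now keep the component of $f$ in $\ker D$ and replace the other component by a nearest point of $\mathcal N$. The usual bound for least squares over a finite set gives a risk of at most $C(\sigma^2+\delta^2+\sigma^2\ln|\mathcal N|)$. Optimizing $\delta$ proves (15).

Since $\tilde\Psi\ge\Psi$, the bound (15) also holds for the periodic energy. The assertion follows from (10) with $\alpha=2/(2m+1)$. $\square$

Proposition 1 is too weak for a signal with a few large jumps or kinks. We replace it by an estimate that does not depend on their size. The *knots* of $g$ are the indices $j$ with $Dg(j)\ne0$. We write $z\in\operatorname{Sign}(y)$ if $\|z\|_\infty\le1$ and $z(j)=\operatorname{sgn}y(j)$ whenever $y(j)\neq0$. Vectors $z\in\operatorname{Sign}(Dg)$ play the role of the interpolating vectors in [20].

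For a set $\Lambda$ of indices modulo $n$ and an integer $H\ge1$, we define a cutoff $\chi_{\Lambda,H}$. It is the indicator function of $\Lambda-\{0,\dots,m(H-1)\}$, convolved $m$ times with the uniform distribution on $\{0,\dots,H-1\}$. It takes values in $[0,1]$, equals one on $\Lambda$, and vanishes at distance greater than $m(H-1)$ from $\Lambda$. With the backward difference $\nabla$,

$$\|\nabla^i\chi_{\Lambda,H}\|_\infty\le(2/H)^i,\qquad i=0,\dots,m. \tag{16}$$

Note that $\tilde D^{\mathsf T}=(-1)^m\nabla^m$.

**Proposition 6 (Separation of Splines and Noise)**
*Let $g$ have $k$ knots, and let $z\in\operatorname{Sign}(Dg)$. Then, for all $t\ge0$,*
$$\Big(\mathbb E\|S_tf-g-S_t(\sigma Z)\|^2\Big)^{1/2}\le C\sigma\sqrt{k+1}\,\ln(e+t/\sigma)+Ct\,\|D^{\mathsf T}z\|.$$

*Proof.* By scaling, we may assume $\sigma=1$. Put $u:=S_tf$, $d:=u-g-v$ and $\gamma:=\|D^{\mathsf T}z\|$. It suffices to prove the bound for $(\mathbb E\|d\|^2)^{1/2}$, because its special case $g=0$, $z=0$ then controls $S_tZ-v$.

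For almost all $t$, we have $u'=-D^{\mathsf T}a$ and $v'=-\tilde D^{\mathsf T}b$ with $a\in\operatorname{Sign}(Du)$ and $b\in\operatorname{Sign}(\tilde Dv)$. We extend $a$ and $z$ by zero to the boundary rows. Then

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|d\|^2=-\langle a-b,\tilde Dd\rangle. \tag{17}$$

Let $\Lambda$ consist of the $k$ knots and the $m$ boundary rows.

*Step 1: small times.* Since $\operatorname{Sign}$ is monotone, the rows outside $\Lambda$ give a nonpositive contribution to (17). The rows in $\Lambda$ contribute at most $2^{m+1}\sqrt{k+m}\,\|d\|$. Thus $\|d(t)\|\le C\sqrt{k+1}$ for $t\le1$.

*Step 2: changing the dual variable near the knots.* For $t\ge1$, let $H:=\lceil h(t)\rceil$ and
$$\chi:=\chi_{\Lambda,H},\qquad w:=b-z,\qquad\bar b:=b-\chi w=(1-\chi)b+\chi z.$$
Then $\|\bar b\|_\infty\le1$, and $\bar b=z$ on $\Lambda$. So $\bar b$ vanishes on the boundary rows, and its other entries form an element of $\operatorname{Sign}(Dg)$. The right-hand side of (17) equals
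$$-\langle a-\bar b,\tilde D(u-g)\rangle+\langle a-\bar b,\tilde Dv\rangle+\langle\chi w,\tilde Dd\rangle.$$
The first term is nonpositive by monotonicity. Since $\langle a,\tilde Dv\rangle\le\|\tilde Dv\|_1=\langle b,\tilde Dv\rangle$, the second term is at most $\langle\chi w,\tilde Dv\rangle$.

Let $\Omega$ be the set of indices at cyclic distance at most $2mH$ from $\Lambda$. It is deterministic, and $|\Omega|\le C(k+1)h(t)$. As $\|w\|_\infty\le2$, we obtain

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|d\|^2\le2\sum_{j\in\Omega}|\tilde Dv(j)|+\|\nabla^m(\chi w)\|\,\|d\|. \tag{18}$$

*Step 3: the cutoff term.* We regard $w$ as a periodic sequence, fix $j$, and put $\omega(j):=\sum_{l=0}^{mH}|\nabla^mw(j-l)|$. Let $p$ be the polynomial of degree less than $m$ that agrees with $w$ at $j-m+1,\dots,j$. Summing $m$ times shows that $|w-p|\le CH^{m-1}\omega(j)$ on $\{j-mH,\dots,j\}$. Lagrange interpolation of $p$ at $j,j-H,\dots,j-(m-1)H$ then gives
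$$|\nabla^iw(j)|=|\nabla^ip(j)|\le CH^{-i}\big(1+H^{m-1}\omega(j)\big),\qquad 0\le i<m.$$
We insert this and (16) into the product rule
$$\nabla^m(\chi w)(j)=\sum_{i=0}^m\binom mi\nabla^{m-i}\chi(j-i)\,\nabla^iw(j).$$
By the Cauchy–Schwarz inequality,
$$|\nabla^m(\chi w)(j)|^2\le C\Big(H^{-2m}+|\nabla^mw(j)|^2+\frac1H\sum_{l=0}^{mH}|\nabla^mw(j-l)|^2\Big).$$
The left-hand side vanishes unless $j$ is within distance $mH$ of $\Lambda$. Moreover, $(-1)^m\nabla^mw=-v'-D^{\mathsf T}z$ and $h(t)^{1-2m}=t^{-2}$. Summation over $j$ therefore yields

$$\|\nabla^m(\chi w)\|^2\le C\Big(\frac{k+1}{t^2}+\gamma^2+\sum_{j\in\Omega}|v'(j)|^2\Big). \tag{19}$$

*Step 4: averaging.* The functions $\tilde\Psi(v)$ and $\|v'\|$ are nonincreasing in time. By (4) and $\frac{\mathrm d}{\mathrm dt}\tilde\Psi(v)=-\|v'\|^2$,
$$\mathbb E\tilde\Psi(v(t))\le\frac{\tilde R(t/2)}t,\qquad\mathbb E\|v'(t)\|^2\le\frac2t\,\mathbb E\tilde\Psi(v(t/2))\le\frac{4\tilde R(t/4)}{t^2}.$$
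The law of $v$ is invariant under cyclic shifts. Hence $\Omega$ carries the fraction $|\Omega|/n$ of each of these two expectations. We have $\frac{|\Omega|}n(1+\frac n{h(t)})\le C(k+1)$, so Proposition 5 gives
$$\mathbb E\sum_{j\in\Omega}|\tilde Dv(j)|\le C\frac{k+1}t,\qquad\mathbb E\sum_{j\in\Omega}|v'(j)|^2\le C\frac{k+1}{t^2}.$$

The function $Y:=\mathbb E\|d\|^2$ is locally Lipschitz, since $d'$ has a deterministic bound. By (18), (19) and the Cauchy–Schwarz inequality,
$$Y'\le C\frac{k+1}t+C\Big(\frac{\sqrt{k+1}}t+\gamma\Big)\sqrt Y\qquad\text{for almost all }t\ge1.$$
Consequently $(\sqrt{Y+k+1})'\le C(\sqrt{k+1}/t+\gamma)$. We integrate from $1$ to $t$ and use Step 1. $\square$

For $1\le\ell\le n$, we call $\bar g$ an *$\ell$-separated spline* if its knots lie in $[\ell,\,n-m+1-\ell]$ and any two knots at which $D\bar g$ has opposite signs are at least $\ell$ apart.

**Theorem 3 (Minimax Rate and Adaptation of Higher Order TV Diffusion)**
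*For $\Psi=\|D\cdot\|_1$ and every $g\in\mathbb R^n$, the stopped filter satisfies*
$$r(S_*,g)\le C\sigma^2+C\sigma^{\frac{4m}{2m+1}}\big(n^{m-1/2}\Psi(g)\big)^{\frac2{2m+1}}. \tag{20}$$
*For every $\ell$-separated spline $\bar g$ with $k$ knots, it also satisfies*
$$r(S_*,g)\le C\|g-\bar g\|^2+C\sigma^2\Big(\frac n\ell+(k+1)\ln^2(e\ell)\Big). \tag{21}$$

*Proof.* Propositions 1, 3 and 5 bound the risk by $C\inf_{t>0}(\sigma^2+\sigma^2n/h(t)+t\Psi(g))$. This gives (20).

For (21), let $\Lambda_\pm$ be the sets of knots of $\bar g$ with positive and negative sign. Put $H:=\lceil\ell/m\rceil$ and $z:=\chi_{\Lambda_+,H}-\chi_{\Lambda_-,H}$. Since $m(H-1)<\ell$, the vector $z$ vanishes on the boundary rows and belongs to $\operatorname{Sign}(D\bar g)$. By (16), $\|D^{\mathsf T}z\|^2\le Ck\ell^{1-2m}$. By (13) and Proposition 6, Proposition 3 applies with
$$\beta(t)=2\|g-\bar g\|+C\sqrt{k+1}\,\big(\sigma\ln(e+t/\sigma)+t\,\ell^{1/2-m}\big).$$
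We evaluate its bound at $t=\sigma\ell^{m-1/2}$, where $h(t)=\ell$, and use Proposition 5. $\square$

For fixed $\sigma$ and bounded $n^{m-1}\Psi(g)$, the error per sample in (20) is $O(n^{-2m/(2m+1)})$. This is the minimax rate [8,25]. If $\ell$ is of order $n/(k+1)$, the last term in (21) is of order $\sigma^2(k+1)\ln^2(en/(k+1))$. Up to logarithms, this is the rate obtained for TV constrained and TV regularized least squares in [9,20]. Thus higher order diffusion has both of the main guarantees known for regularization, which supports the experimental findings of [23].

## 7 Examples

We first show that the logarithm in Theorem 2 cannot be removed, that regularization has no such property, and that $\widehat M$ cannot be replaced by $M$. The lower bounds hold even if the parameter is chosen with knowledge of $g$ and $Z$. The second example is of the same kind as the ellipsoids on which least squares is known to be suboptimal [26].

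**Proposition 7 (Sharpness)**
*Let $\sigma=1$. There is $c>0$ such that, for every $n\ge2$, each of the following occurs for some subquadratic energy with $\kappa=1$ and some $g$ with $\Psi(g)=1$:*

(i) $\inf_T\mathcal B(T,1)\le3$, *but* $\mathbb E\inf_t\|S_tf-g\|^2\ge c\ln n$;

(ii) $\inf_T\mathcal B(T,1)\le3$, *but* $\mathbb E\inf_\lambda\|P_\lambda f-g\|^2\ge c\,n^{1/3}$;

(iii) $M(1)\le2$, *but* $\mathbb E\inf_t\|S_tf-g\|^2\ge c\,n^{1/2}$.

*Proof.* Write $u=(u_1,u_2)\in\mathbb R^{n-1}\times\mathbb R$. The denoiser $T(f):=(0,f_2)$ has risk $\|g_1\|^2+1$, which gives the upper bounds for the energies below. For the lower bounds, we work on the event $\{\|Z_1\|^2\ge n/4,\ Z_2\le0\}$. By the Paley–Zygmund inequality, its probability is at least $1/24$.

For (i) and (ii), take $\Psi(u):=\frac12(\|u_1\|^2+au_2^2)$ and $g:=(0,\sqrt{2/a})$. The squared errors of diffusion and regularization are at least
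$$\frac n4e^{-2t}+\frac2a(1-e^{-at})^2\qquad\text{and}\qquad\frac n{4(1+\lambda)^2}+\frac2a\Big(\frac{a\lambda}{1+a\lambda}\Big)^2,$$
respectively. For (i), let $a=1/\ln n$. We use the first term if $t\le\frac14\ln n$ and the second term otherwise. For (ii), let $a=n^{-1/3}$ and distinguish in the same way whether $\lambda\le n^{1/3}$.

For (iii), take $\Psi(u):=\|u_1\|+a|u_2|$ with $a=n^{-1/4}$, and $g:=(0,1/a)$. The flow shrinks the norms of the two blocks at speeds $1$ and $a$ until they vanish. If $t\le\sqrt n/4$, the first block contributes at least $n/16$ to the squared error. Otherwise the second block contributes at least $\min\{at,1/a\}^2\ge\sqrt n/16$. $\square$

One might hope to derive Theorem 3 from a deterministic comparison between diffusion and regularization. Our last example shows that, in the continuous setting, no inequality $\|S_{C\lambda}f\|\le C\|P_\lambda f\|$ holds for $m=2$. Let $J(u)$ be the total mass of the measure $u''$ for $u\in L_2(\mathbb R)$, with $J(u)=\infty$ if $u''$ is not a finite measure. Define $P_\lambda$ and $S_t$ by (1) and (2) in $L_2(\mathbb R)$, with $J$ in place of $\Psi$.

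**Proposition 8 (A Signal That Diffusion Never Removes)**
*There is a continuous piecewise linear $f\in L_2(\mathbb R)\setminus\{0\}$ with $J(f)<\infty$ such that $P_\lambda f=0$ for all large $\lambda$, while*
$$S_tf(x)=e^{-2t}f(e^{-t}x)\qquad\text{for all }t\ge0.$$

*Proof.* Let $q:=2+\sqrt3$. Let $z$ be the odd, continuously differentiable, piecewise cubic function with knots $\pm q^k$, $k\ge0$, such that $z(q^k)=(-1)^k$ and $z'(q^k)=0$. In the affine coordinate $\eta\in[-1,1]$ of a piece, $z=\pm(3\eta-\eta^3)/2$. Hence $|z|\le1$.

The point $x=0$ has the coordinate $\eta=0$ for the central piece, and $|\eta|=(q+1)/(q-1)=\sqrt3$ for all other pieces. So every polynomial piece of $z$ is divisible by $x$, and
$$w(x):=\int_0^x\frac{z(y)}y\,dy$$
is a twice continuously differentiable cubic spline. It is bounded because $z(qx)=-z(x)$ for $|x|\ge1$. Put $f:=w''$. Then $f$ and $z''$ are $O(|x|^{-2})$ at infinity, and the jumps of $f'$ at $\pm q^k$ are $O(q^{-3k})$.

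At an end of a piece of length $L$, we have $z''=-12z/L^2$. The lengths $2,\ q-1,\ q(q-1),\dots$ increase outwards, so the jump of $z''$ at $q^k$ has the sign of $z(q^k)$. Since $z''=2f+xf'$, the same holds for the jump of $f'$. By oddness, the jump of $f'$ at $-q^k$ has the sign of $z(-q^k)$.

If $\phi\in L_2$ and $J(\phi)<\infty$, then $\phi$ and $\phi'$ vanish at infinity. Integration by parts gives $\langle z'',\phi\rangle=\int z\,d\phi'\le J(\phi)$, with equality for $\phi=f$. Thus $z''\in\partial J(f)$. The same argument applies after a dilation, so $u(t,x):=\partial_x^2[w(e^{-t}x)]=e^{-2t}f(e^{-t}x)$ satisfies
$$\partial_tu=-\partial_x^2[z(e^{-t}x)]\in-\partial J(u).$$
This is the stated formula for $S_tf$. On the other hand, $\langle f,\phi\rangle=\int w\,d\phi'\le\|w\|_\infty J(\phi)$. Hence $f\in\lambda\,\partial J(0)$, i.e., $P_\lambda f=0$, for $\lambda\ge\|w\|_\infty$. $\square$

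## 8 Conclusions

The quality of a diffusion filter does not depend on its being equivalent to regularization. For every subquadratic energy and white Gaussian noise of known variance, the stopped filter is minimax at given mean energy up to a factor $C\kappa\ln n$ and an additive term $C\sigma^2$. With suitably chosen parameters, the same is true for iterated regularization and, for smooth energies, for the explicit scheme. A single regularization step can be polynomially worse. For one-dimensional TV diffusion of any order, the minimax rate holds without a logarithm, and the filter adapts to separated splines.

We have not decided whether the full factor $\ln n$ is needed for seminorms, or whether the square of the logarithm in (21) can be removed. Nonconvex energies, such as that of the Perona–Malik filter, lie outside our argument, since their flows need not be nonexpansive.
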